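# Rank does not bound the latent dimension: noisy non-linear recurrent networks and latent models with linear-Gaussian observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank recurrent neural networks (RNNs) and latent dynamical models are two common descriptions of low-dimensional neural activity. Valente, Ostojic and Pillow showed that a linear RNN of rank $r$ with isotropic noise is a latent model of dimension at most $2r$, and noted that non-linear RNNs can also be reduced when they are noiseless. How many latent dimensions are needed when noise and non-linearity are both present? We answer this for discrete-time networks of $n$ neurons without leak, with isotropic Gaussian noise and a smooth, bounded, non-constant activation such as $\tanh$. The latent model may have arbitrary dynamics, but is observed linearly with temporally white Gaussian noise of arbitrary covariance. If every neuron has an outgoing connection, an exact description takes $n$ dimensions, even at rank one. For fixed rank and weights of size $O(1/n)$, we determine the smallest Kullback–Leibler divergence per time step achievable with $d$ dimensions, to within $O((\log n)^r/n)$, for every $d$ above a threshold of order $(\log n)^r$. Unless the connectivity vanishes in norm, this divergence stays on a positive plateau until $d$ is proportional to $n$. Beyond the threshold, it is asymptotically optimal to spend each latent dimension on copying one neuron.

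## 1 Introduction

Low-dimensional population activity is usually modeled in one of two ways. Latent variable models explain a recording by a few hidden signals, whose dynamics may be linear [2], drawn from a Gaussian process [3], or switching [4]. Low-rank RNNs explain it by the structure of the synaptic weights [5]. A dictionary between the two would let us read the dimension of a fitted latent model as a statement about connectivity.

Valente, Ostojic and Pillow [1] provided such a dictionary for linear networks. Under a condition on the noise covariance, which isotropic noise satisfies, an RNN of rank $r$ is exactly a latent linear dynamical system (LDS) of dimension at most $2r$. The latent space has to contain both the directions that the recurrence writes to and those that it reads from. They also pointed out that a non-linear network without noise reduces to non-linear latent dynamics with linear observations. This leaves the case in which the neurons are both noisy and non-linear.

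Later work has approached this case from several sides. Exact $r$-dimensional reductions of stochastic non-linear networks are available when the noise is confined to the latent subspace [6, 7]. High-dimensional noise has been studied in linear or linearized low-rank networks [8, 9], and a non-linearity can give firing rates a high-dimensional covariance even when the latent dynamics are low-dimensional [10]. These covariance results do not exclude a small latent model for the activations, since the observation noise of such a model is itself high-dimensional. Fan and Obst [11] observe that a stochastic network can be reduced exactly if, among other conditions, the inputs to all of its rectifiers are retained. We are not aware of an earlier lower bound that covers arbitrary latent dynamics and noise covariances, or of a calculation of the best achievable error.

In this paper we show that no function of the rank can replace $2r$ for non-linear networks, as long as observations are linear with Gaussian noise. We study the discrete-time network of [1] with isotropic noise and a smooth, bounded, non-constant activation. An exact latent description needs one dimension for every neuron that has an outgoing connection. When the weights are $O(1/n)$ and the connectivity does not vanish in norm, a sufficiently accurate approximate description still needs a number of dimensions proportional to $n$. In that regime we give an asymptotically exact formula for the best error at every dimension above a polylogarithmic threshold, together with a mapping that attains it.

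## 2 Modeling frameworks

Both models generate a sequence of activity vectors $\mathbf y_t\in\mathbb R^n$, with $n\ge2$. Logarithms are natural and $h$ denotes differential entropy.

### 2.1 Latent model with linear-Gaussian observations

A *latent model of dimension $d$* is a process of the form

$$\mathbf y_t=\mathbf C\mathbf x_t+\mathbf b+\mathbf v_t,\qquad \mathbf v_t\sim\mathcal N(\mathbf 0,\mathbf R). \tag{1}$$

Here $\mathbf C$ is an $n\times d$ matrix and $\mathbf b$ is an offset. The vectors $\mathbf v_t$ are independent of each other and of the latent sequence, and $\mathbf R$ is any covariance matrix, possibly singular.

The sequence $\mathbf x_t\in\mathbb R^d$ may have any joint distribution. It need not be Gaussian, Markovian or stationary. The class therefore contains the LDS of [1] and the linear-Gaussian observation versions of the models in [3, 4, 6].

### 2.2 Non-linear low-rank RNN

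The network obeys

$$\mathbf y_{t+1}=\mathbf J\phi(\mathbf y_t)+\boldsymbol\epsilon_t,\qquad \boldsymbol\epsilon_t\sim\mathcal N(\mathbf 0,\mathbf I), \tag{2}$$

where $\phi$ acts on each coordinate. The noise is independent across time and of $\mathbf y_0$, whose distribution is arbitrary. Noise of variance $\sigma^2$ is covered by rescaling the activity and replacing $\phi(s)$ with $\phi(\sigma s)/\sigma$.

The matrix $\mathbf J$ has rank $r\ge1$. We write $\mathbf J=\mathbf M\mathbf N^\top$ with $n\times r$ factors and $\mathbf M^\top\mathbf M=\mathbf I$, and denote the rows of the factors by $\mathbf M_i,\mathbf N_i\in\mathbb R^r$. Thus $\|\mathbf N_i\|$ is the norm of the outgoing weights of neuron $i$. The feedback signal $\boldsymbol\kappa_t$ and the recurrent input $\mathbf a_t$ are

$$\boldsymbol\kappa_t=\mathbf N^\top\phi(\mathbf y_t),\qquad \mathbf a_t=\mathbf M\boldsymbol\kappa_{t-1},\qquad\text{so that}\quad \mathbf y_t=\mathbf a_t+\boldsymbol\epsilon_{t-1}.$$

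We use two assumptions.

- **(A1)** $\phi$ is non-constant and twice continuously differentiable, with $|\phi|,|\phi'|,|\phi''|\le L$.
- **(A2)** $|J_{ij}|\le B/n$ for all $i,j$.

The second is the usual scaling of low-rank connectivity [5], with bounded entries. Together they give

$$\|\mathbf N_i\|\le B/\sqrt n,\qquad \|\mathbf N\|_F=\|\mathbf J\|_F\le B,\qquad |a_{t,i}|\le BL. \tag{3}$$

No stability assumption is made, so the network may be multistable, oscillatory or chaotic.

### 2.3 Comparing the two models

Fix $T\ge1$, and let $P$ be the distribution of $(\mathbf y_1,\dots,\mathbf y_{T+1})$ under the RNN. We first ask when a latent model reproduces $P$ exactly. Let $\mathbf e_i$ be the coordinate vector of neuron $i$.

**Theorem 1.** *Under (A1), the smallest dimension of a latent model (eq. 1) with distribution $P$ is the dimension of*

$$\mathcal F_*=\operatorname{col}(\mathbf M)+\operatorname{span}\{\mathbf e_i:\mathbf N_i\neq\mathbf 0\}.$$

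*In particular, it equals $n$ if $\mathbf J$ has no zero column.*

A failure of exact equivalence could still become negligible in large networks, as happens for the mapping from LDS models to RNNs in [1]. We therefore consider

$$D_d=\frac1T\inf_Q \mathrm{KL}(P\,\|\,Q),$$

where $Q$ ranges over latent models of dimension $d$. This is the expected log-likelihood per time step that such models must give up relative to the true network.

To describe $D_d$, we split the response of a neuron to its own noise $\xi\sim\mathcal N(0,1)$ into a linear part and a residual:

$$\phi(a+\xi)=\bar\phi(a)+\chi(a)\,\xi+\rho(a,\xi),\qquad \nu(a)=\mathbb E\,\rho(a,\xi)^2, \tag{4}$$

where $\bar\phi(a)=\mathbb E\phi(a+\xi)$ and $\chi(a)=\mathbb E\phi'(a+\xi)$. The residual has mean zero and is uncorrelated with $\xi$. This decomposition goes back to Bussgang [12], and a related linear-plus-noise description holds for random recurrent networks [13]. Under (A1), $\nu$ is continuous and $0<\nu\le L^2$, because $\phi$ is not affine.

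For a set $S$ of neurons, define

$$\Delta(S)=\frac1{2T}\sum_{t=1}^T\mathbb E\log\det\Big(\mathbf I+\sum_{i\notin S}\nu(a_{t,i})\,\mathbf N_i\mathbf N_i^\top\Big),\qquad \Delta_d=\min_{|S|\le d}\Delta(S). \tag{5}$$

The $r\times r$ matrix added to $\mathbf I$ is the covariance that the residuals of the neurons outside $S$ contribute to the feedback.

**Theorem 2.** *Assume (A1) and (A2), and let $d_0=r+r\binom{\lceil\log n\rceil+r}{r}$. There is a constant $c$, depending only on $r,B,L$, such that for every $T$, every initial distribution and every $d\geq 0$,*

$$D_d\ \ge\ \Delta_d-\frac{2rB^4L^4}{n}, \tag{6}$$

$$D_{d+d_0}\ \le\ \Delta_d+\frac cn. \tag{7}$$

*Consequently, $|D_d-\Delta_d|\le c(\log n)^r/n$ for all $d\ge d_0$.*

The last statement follows from the first two because one neuron changes $\Delta(S)$ very little. For positive semidefinite $\mathbf X,\mathbf Y$ we have $\log\det(\mathbf I+\mathbf X+\mathbf Y)\le\log\det(\mathbf I+\mathbf X)+\operatorname{Tr}\mathbf Y$, so (eq. 3) gives

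$$0\le\Delta_d-\Delta_{d+1}\le \frac{B^2L^2}{2n}.$$

This also shows that the error has a plateau: $D_d=\Delta_0+o(1)$ whenever $d_0\le d=o(n)$.

To see that the plateau is positive, let $\nu_*=\min_{|a|\le BL}\nu(a)>0$, and let $W_d$ be the sum of the $n-d$ smallest values of $\|\mathbf N_i\|^2$. Since $\det(\mathbf I+\mathbf X)\ge1+\operatorname{Tr}\mathbf X$, for $d\le n$ we obtain

$$D_d\ge\tfrac12\log(1+\nu_*W_d)-\frac{2rB^4L^4}{n},\qquad W_d\ge\|\mathbf J\|_F^2-\frac{B^2d}{n}. \tag{8}$$

For fixed $\phi$, $r$ and $B$, if $\|\mathbf J\|_F$ stays bounded away from zero, a vanishing error thus requires $d=\Omega(n)$. If all the $\|\mathbf N_i\|$ are of order $1/\sqrt n$, it requires $d=(1-o(1))n$.

## 3 Limits on mappings from non-linear RNNs to latent models

### 3.1 Separating the latent subspace from the noise

We use only one property of latent models, which is familiar from non-Gaussian component analysis [14]. In suitable coordinates, all but $d$ components of the activity are pure noise.

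Let $\mathbf Z$ be a matrix of full row rank with kernel $\operatorname{col}(\mathbf C)$. Complete it to an invertible $n\times n$ matrix by a block $\mathbf U_0$ of at most $d$ rows, and set

$$\mathbf U=\mathbf U_0-\mathbf U_0\mathbf R\mathbf Z^\top(\mathbf Z\mathbf R\mathbf Z^\top)^{\#}\mathbf Z,$$

where $\#$ denotes the pseudoinverse. The blocks $\mathbf U$ and $\mathbf Z$ still form an invertible matrix. Moreover $\mathbf U\mathbf R\mathbf Z^\top=\mathbf 0$, so $\mathbf U\mathbf v_t$ and $\mathbf Z\mathbf v_t$ are independent. Write $\mathbf u_t=\mathbf U\mathbf y_t$ and $\mathbf z_t=\mathbf Z\mathbf y_t$. Under the latent model $\mathbf z_t=\mathbf Z\mathbf b+\mathbf Z\mathbf v_t$, and therefore

$$(\mathbf u_1,\dots,\mathbf u_{T+1}),\ \ \mathbf z_1,\ \dots,\ \mathbf z_{T+1}\quad\text{are mutually independent.} \tag{9}$$

Let $\boldsymbol\Pi$ be the orthogonal projector onto the row space of $\mathbf U$, and let $\boldsymbol\Pi^\perp=\mathbf I-\boldsymbol\Pi$. The rank of $\boldsymbol\Pi$ is at most $d$, and knowing $\mathbf u_t$ is the same as knowing $\boldsymbol\Pi\mathbf y_t$. In the latent model, only this projection carries information about the future. In the RNN, the future depends on $\boldsymbol\kappa_t$, which the projection may fail to determine.

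We measure this failure one step at a time. For a fixed $\mathbf a\in\mathbb R^n$, take independent standard Gaussian vectors $\boldsymbol\xi\in\mathbb R^n$ and $\boldsymbol\eta\in\mathbb R^r$, and define

$$\boldsymbol\kappa=\mathbf N^\top\phi(\mathbf a+\boldsymbol\xi),\qquad \mathbf V(\mathbf a)=\mathbb E\operatorname{Cov}(\boldsymbol\kappa\mid\boldsymbol\Pi\boldsymbol\xi),\qquad \mathcal I(\mathbf a)=h(\boldsymbol\kappa+\boldsymbol\eta\mid\boldsymbol\Pi\boldsymbol\xi)-h(\boldsymbol\eta). \tag{10}$$

The matrix $\mathbf V$ is the feedback covariance left unexplained by the projection, and $\mathcal I$ is the corresponding loss of information. Appendix A derives the following from (eq. 9).

**Lemma 1.** *Under (A1), every latent model $Q$, with its projector $\boldsymbol\Pi$, satisfies $\mathrm{KL}(P\|Q)\ge\sum_{t=1}^T\mathbb E\,\mathcal I(\mathbf a_t)$.*

### 3.2 Non-equivalence at low dimension

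In a linear network, projecting onto the columns of $\mathbf N$ makes $\mathbf V$ vanish. The residuals of (eq. 4) cannot be pooled in this way. The next lemma shows that a projection explains no more of them than if it recovered a fraction $\Pi_{ii}$ of each neuron's residual variance. These fractions sum to at most $d$.

**Lemma 2.** *Under (A1), for every $\mathbf a$ and every orthogonal projector $\boldsymbol\Pi$,*

$$\mathbf V(\mathbf a)\succeq\sum_{i=1}^n(1-\Pi_{ii})\,\nu(a_i)\,\mathbf N_i\mathbf N_i^\top.$$

*Proof.* Fix $\boldsymbol\theta\in\mathbb R^r$ and expand in the orthonormal Hermite polynomials $H_k$:

$$f(\boldsymbol\xi):=\boldsymbol\theta^\top(\boldsymbol\kappa-\mathbb E\boldsymbol\kappa)=\sum_{k\ge1}\sum_i\beta_{ik}H_k(\xi_i),\qquad \sum_{k\ge2}\beta_{ik}^2=\nu(a_i)(\boldsymbol\theta^\top\mathbf N_i)^2.$$

Let $\boldsymbol\xi'$ be an independent copy of $\boldsymbol\xi$, and set $\tilde{\boldsymbol\xi}=\boldsymbol\Pi\boldsymbol\xi+\boldsymbol\Pi^\perp\boldsymbol\xi'$. Given $\boldsymbol\Pi\boldsymbol\xi$, the vectors $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$ are independent and identically distributed. Unconditionally, $\xi_i$ and $\tilde\xi_j$ are standard Gaussians with correlation $\Pi_{ij}$, so Mehler's identity gives $\mathbb E H_k(\xi_i)H_l(\tilde\xi_j)=\delta_{kl}(\Pi_{ij})^k$. Hence

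$$\boldsymbol\theta^\top\mathbf V\boldsymbol\theta=\mathbb Ef(\boldsymbol\xi)^2-\mathbb Ef(\boldsymbol\xi)f(\tilde{\boldsymbol\xi})=\sum_{k\ge1}\Big[\sum_i\beta_{ik}^2-\sum_{i,j}\beta_{ik}\beta_{jk}(\Pi_{ij})^k\Big].$$

The term $k=1$ is non-negative because $\boldsymbol\Pi\preceq\mathbf I$. For $k\ge2$ we use $|\Pi_{ij}|\le1$ and $\sum_j(\Pi_{ij})^2=\Pi_{ii}$ to get

$$\sum_{i,j}\beta_{ik}\beta_{jk}(\Pi_{ij})^k\le\sum_{i,j}\frac{\beta_{ik}^2+\beta_{jk}^2}{2}(\Pi_{ij})^2=\sum_i\Pi_{ii}\beta_{ik}^2.$$

Summing over $k\ge2$ proves the claim. ∎

*Proof of Theorem 1.* For sufficiency, let the columns of $\mathbf C$ be an orthonormal basis of $\mathcal F_*$, and set $\mathbf x_t=\mathbf C^\top\mathbf y_t$. The feedback $\boldsymbol\kappa_t$ is a function of $\mathbf x_t$, so the latent sequence depends only on $\mathbf y_0$ and the vectors $\mathbf C^\top\boldsymbol\epsilon_t$. The remainder $\mathbf y_t-\mathbf C\mathbf x_t=(\mathbf I-\mathbf C\mathbf C^\top)\boldsymbol\epsilon_{t-1}$ is white Gaussian noise independent of these.

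For necessity, suppose that a latent model of dimension $d$ has distribution $P$. Then (eq. 9) holds for the RNN, and we draw three consequences.

First, $\mathbf z_2$ is independent of $\mathbf y_1$, so $\mathbb E[\mathbf z_2\mid\mathbf y_1]=\mathbf Z\mathbf M\boldsymbol\kappa_1$ is constant. Given $\mathbf y_0$, the covariance of $\boldsymbol\kappa_1$ is a combination of all the $\mathbf N_i\mathbf N_i^\top$ with positive coefficients, and is therefore non-singular. Thus $\mathbf Z\mathbf M=\mathbf 0$.

Second, $\mathbf u_2$ and $\mathbf z_2$ are independent given $\mathbf y_1$, so their conditional covariance $\mathbf U\mathbf Z^\top$ is zero. The range of $\boldsymbol\Pi$ is then $\ker\mathbf Z$, which contains $\operatorname{col}(\mathbf M)$.

Third, $\mathbf z_1$ is independent of $(\mathbf u_1,\mathbf y_2)$, so $\mathbf M\boldsymbol\kappa_1=\mathbb E[\mathbf y_2\mid\mathbf y_1]$ is a function of $\mathbf u_1$. Hence $\mathbf V(\mathbf a_1)=\mathbf 0$ almost surely. By Lemma 2, $\Pi_{ii}=1$ whenever $\mathbf N_i\ne\mathbf 0$, which means that $\mathbf e_i$ lies in the range of $\boldsymbol\Pi$.

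This range therefore contains $\mathcal F_*$, and $d\ge\dim\mathcal F_*$. ∎

### 3.3 Bounding the divergence in large networks

Unexplained variance does not by itself imply a loss of information, since a variable with large variance can have small entropy. Under (A2), however, the feedback is a sum of many small terms. We show in Appendix B that the information loss is then nearly that of a Gaussian variable, whichever projection is conditioned on.

**Lemma 3.** *Under (A1) and (A2), for every $\mathbf a$ and every orthogonal projector $\boldsymbol\Pi$,*

$$\mathcal I(\mathbf a)\ge\tfrac12\log\det(\mathbf I+\mathbf V(\mathbf a))-\frac{2rB^4L^4}{n}.$$

*Proof of (eq. 6).* Set $p_i=\Pi_{ii}$. Lemmas 1–3 give

$$\frac1T\mathrm{KL}(P\|Q)\ge\frac1{2T}\sum_{t=1}^T\mathbb E\log\det\Big(\mathbf I+\sum_i(1-p_i)\nu(a_{t,i})\mathbf N_i\mathbf N_i^\top\Big)-\frac{2rB^4L^4}{n}.$$

The right side is a concave function of $\mathbf p$ on the polytope $\{\mathbf p\in[0,1]^n:\sum_ip_i\le d\}$, so its minimum is attained at a vertex. The vertices are the indicator vectors of sets $S$ with $|S|\le d$, and at such a vertex the first term equals $\Delta(S)$. ∎

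## 4 Mapping non-linear low-rank RNNs onto latent models

### 4.1 Matching the lower bound

We now construct a latent model that attains the bound. In [1] the latent space is spanned by the columns of $\mathbf M$ and $\mathbf N$. Two changes are needed for non-linear networks.

The first concerns the linear part of (eq. 4). Noise is now read out along the columns of

$$\tilde{\mathbf N}(\mathbf a)=\operatorname{diag}(\chi(a_i))\,\mathbf N,$$

which move with the state of the network. To follow them, let $\mathcal W$ be the span of the vectors $(p(\mathbf M_i)N_{ik})_{i=1}^n$, where $1\le k\le r$ and $p$ is a polynomial in $r$ variables of degree at most $\ell=\lceil\log n\rceil$. Constant polynomials give back the columns of $\mathbf N$.

The second concerns the residuals, which we recover by copying a set $S$ of neurons. The latent space is

$$\mathcal F=\operatorname{col}(\mathbf M)+\mathcal W+\operatorname{span}\{\mathbf e_i:i\in S\},\qquad \dim\mathcal F\le d_0+|S|.$$

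Let the columns of $\mathbf C$ be an orthonormal basis of $\mathcal F$, and let $\boldsymbol\Pi=\mathbf C\mathbf C^\top$. Denote by $\boldsymbol\mu(\mathbf x)$ and $\boldsymbol\Sigma(\mathbf x)$ the mean and covariance of $\mathbf N^\top\phi(\mathbf C\mathbf x+\mathbf v)$ for $\mathbf v\sim\mathcal N(\mathbf 0,\boldsymbol\Pi^\perp)$. We take $\mathbf b=\mathbf 0$ and $\mathbf R=\boldsymbol\Pi^\perp$, give $\mathbf x_1$ the distribution that $\mathbf C^\top\mathbf y_1$ has in the RNN, and use the Markovian dynamics

$$\mathbf x_{t+1}\mid\mathbf x_t\sim\mathcal N\big(\mathbf C^\top\mathbf M\boldsymbol\mu(\mathbf x_t),\ \mathbf I+\mathbf C^\top\mathbf M\boldsymbol\Sigma(\mathbf x_t)\mathbf M^\top\mathbf C\big). \tag{11}$$

Appendix C shows that, for any latent space containing $\operatorname{col}(\mathbf M)$ and the $\mathbf e_i$ with $i\in S$, this model satisfies

$$\frac1T\mathrm{KL}(P\|Q)\le\Delta(S)+\frac1{2T}\sum_{t=1}^T\mathbb E\,\|\boldsymbol\Pi^\perp\tilde{\mathbf N}(\mathbf a_t)\|_F^2. \tag{12}$$

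It also shows that including $\mathcal W$ makes the last term at most $c/n$. Choosing the best $S$ gives (eq. 7) and completes the proof of Theorem 2.

### 4.2 A rank-one example

The formula becomes explicit in a simple case. Let $n$ be even, let $\mathbf m,\mathbf q\in\{\pm1\}^n$ be orthogonal, and take

$$\phi=\tanh,\qquad \mathbf J=\frac gn\,\mathbf m\mathbf q^\top,\qquad \mathbf y_0=\mathbf 0,$$

with a fixed gain $g>0$. Write $\nu_0=\nu(0)\approx0.027$ and $\chi_0=\chi(0)\approx0.606$.

With a linear activation, this network would be exactly a two-dimensional LDS [1]. With $\tanh$ it needs $n$ dimensions, and Appendix C gives

$$D_d=\frac12\log\Big(1+g^2\nu_0\Big(1-\frac dn\Big)\Big)+O(1/n),\qquad 2\le d\le n, \tag{13}$$

uniformly in $d$ and $T$.

The plateau value $\frac12\log(1+g^2\nu_0)$ is attained, up to $O(1/n)$, by an ordinary two-dimensional LDS. In this example, then, an LDS of dimension $2r$ is asymptotically as good as any latent model of dimension $o(n)$, however rich its dynamics.

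The plateau can also be arbitrarily high. A one-dimensional model with independent time steps has error $\frac12\log(1+g^2(\nu_0+\chi_0^2))+O(1/n)$. Letting $n\to\infty$ and then $g\to\infty$, this error and $D_{n/2}$ both grow like $\log g$, and their difference stays bounded. At strong coupling, even $n/2$ latent dimensions recover a vanishing fraction of the likelihood that is lost by ignoring time altogether.

## 5 Discussion

We have examined how far the mapping from low-rank RNNs to latent models in [1] extends beyond linear networks. The part of the feedback that is linear in the noise can be pooled across neurons and stored in a few latent dimensions. The non-linear part cannot, and Theorem 2 gives the asymptotic price of leaving it out. An ideal fit to such a network would keep improving as dimensions are added, far beyond the rank of the connectivity.

The result concerns fluctuations, and the recurrent input $\mathbf a_t$ remains $r$-dimensional. The loss is of order one per time step for the whole population, which is also the scale at which the columns of $\mathbf N$ matter in a linear network satisfying (A2). For smooth activations and weak noise the plateau is low. The Hermite expansion gives $\nu(a)\le\frac12\mathbb E\phi''(a+\xi)^2$, so after rescaling $\Delta_0=O(\sigma^2)$ for noise of variance $\sigma^2$.

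Some restriction on the observations is necessary for any such lower bound. Since $\mathbf y_t$ depends on the past only through $\boldsymbol\kappa_{t-1}$, one can first sample the Markov chain $\boldsymbol\kappa_t$ and then sample each $\mathbf y_t$ given $(\boldsymbol\kappa_{t-1},\boldsymbol\kappa_t)$. This is an exact hidden Markov model of dimension $2r$, but its observations are Gaussians conditioned on the non-linear constraint $\mathbf N^\top\phi(\mathbf y_t)=\boldsymbol\kappa_t$.

Appendix D extends the lower bound to leak, external inputs and rectified linear units. We do not prove a matching upper bound in those cases, and we have not determined $D_d$ for $d<d_0$ in general. Partial recordings, non-Gaussian observation noise and continuous time are natural settings for further work.

## Appendix A: Information lost by a latent model

We prove Lemma 1. All entropies are computed under the RNN. They are finite, because the activity has finite second moments and each step adds non-degenerate Gaussian noise.

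The divergence is unchanged by passing to the coordinates $(\mathbf u_t,\mathbf z_t)$, in which $Q$ is a product over the blocks of (eq. 9). The product distribution closest to $P$ is the product of the marginals of $P$. Therefore

$$\mathrm{KL}(P\|Q)\ge h(\mathbf u_{1:T+1})+\sum_{t=1}^{T+1}h(\mathbf z_t)-h(\mathbf u_{1:T+1},\mathbf z_{1:T+1}).$$

Expand the two joint entropies by the chain rule. The first time step contributes $h(\mathbf u_1)+h(\mathbf z_1)-h(\mathbf u_1,\mathbf z_1)\ge0$. For $1\le t\le T$, since conditioning reduces entropy and the RNN is Markovian,

$$h(\mathbf u_{t+1}\mid\mathbf u_{1:t})\ge h(\mathbf u_{t+1}\mid\mathbf u_t,\mathbf y_{0:t-1})=h(\mathbf u_{t+1}\mid\mathbf u_t,\mathbf y_{t-1}),$$

$$h(\mathbf z_{t+1})\ge h(\mathbf z_{t+1}\mid\mathbf u_{t+1},\mathbf u_t,\mathbf y_{t-1}).$$

The right sides add up to $h(\mathbf u_{t+1},\mathbf z_{t+1}\mid\mathbf u_t,\mathbf y_{t-1})$. We return to the original coordinates, where the Jacobian terms cancel, and obtain

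$$\mathrm{KL}(P\|Q)\ge\sum_{t=1}^T\big[h(\mathbf y_{t+1}\mid\boldsymbol\Pi\mathbf y_t,\mathbf y_{t-1})-h(\mathbf y_{t+1}\mid\mathbf y_t)\big]. \tag{14}$$

The component of $\mathbf y_{t+1}$ orthogonal to $\operatorname{col}(\mathbf M)$ is independent of the past and of $\mathbf M^\top\mathbf y_{t+1}$, so it cancels from each difference. What remains is $\mathbf M^\top\mathbf y_{t+1}=\boldsymbol\kappa_t+\boldsymbol\eta$, with $\boldsymbol\eta=\mathbf M^\top\boldsymbol\epsilon_t$. Given $\mathbf y_{t-1}$, we are in the setting of (eq. 10) with $\mathbf a=\mathbf a_t$ and $\boldsymbol\xi=\boldsymbol\epsilon_{t-1}$. The $t$-th term is thus $\mathbb E\,\mathcal I(\mathbf a_t)$. ∎

## Appendix B: Entropy of the feedback in large networks

We prove Lemma 3. The method is to control a Stein kernel by the Poincaré inequality [15] and use it to bound Fisher information [16]. Here this is done conditionally on a projection. We use three standard facts.

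**(i) Gaussian covariance identity** [17]. For independent standard Gaussian vectors $\mathbf g,\mathbf g'$ and Lipschitz functions $f_1,f_2$,

$$\operatorname{Cov}(f_1(\mathbf g),f_2(\mathbf g))=\int_0^1\mathbb E\big[\nabla f_1(s\mathbf g+\sqrt{1-s^2}\,\mathbf g')^\top\nabla f_2(\mathbf g)\big]\,ds.$$

**(ii) Gaussian Poincaré inequality.** A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$.

**(iii) Stam's inequality** [18]. If $\mathbf Y$ has a smooth density, finite variance and finite Fisher information matrix $\mathbf F$, then $h(\mathbf Y)\ge\frac12\log\det(2\pi e\,\mathbf F^{-1})$. This follows from the usual trace form by a linear change of variables.

Write $\mathbf V=\mathbf V(\mathbf a)$, $\mathbf Y=\boldsymbol\kappa+\boldsymbol\eta$ and $\hat{\boldsymbol\kappa}=\mathbb E[\boldsymbol\kappa\mid\boldsymbol\Pi\boldsymbol\xi]$. With $\boldsymbol\xi'$ an independent copy of $\boldsymbol\xi$, define

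$$\mathbf X(\boldsymbol\xi)=\operatorname{diag}(\phi'(a_i+\xi_i))\,\mathbf N,\qquad \boldsymbol\xi_s=\boldsymbol\Pi\boldsymbol\xi+\boldsymbol\Pi^\perp\big(s\boldsymbol\xi+\sqrt{1-s^2}\,\boldsymbol\xi'\big),$$

$$\boldsymbol\tau=\int_0^1\mathbf X(\boldsymbol\xi_s)^\top\boldsymbol\Pi^\perp\mathbf X(\boldsymbol\xi)\,ds.$$

Apply (i) on the range of $\boldsymbol\Pi^\perp$, holding $\boldsymbol\Pi\boldsymbol\xi$ and $\boldsymbol\eta$ fixed. Taking $f_1,f_2$ to be coordinates of $\boldsymbol\kappa$ gives $\mathbb E\boldsymbol\tau=\mathbf V$. Taking instead $f_2=\psi(\mathbf Y)$, for a smooth compactly supported $\psi$, gives

$$\mathbb E[(\boldsymbol\kappa-\hat{\boldsymbol\kappa})\psi(\mathbf Y)\mid\boldsymbol\Pi\boldsymbol\xi]=\mathbb E[\boldsymbol\tau\nabla\psi(\mathbf Y)\mid\boldsymbol\Pi\boldsymbol\xi]. \tag{15}$$

We next show that $\boldsymbol\tau$ is nearly constant. Let $\omega_k$ be the norm of the $k$-th column of $\mathbf N$, so that $\sum_k\omega_k^2\le B^2$. By (eq. 3), the $k$-th column of $\mathbf X$ has norm at most $L\omega_k$ and is $LB/\sqrt n$-Lipschitz. The map $(\boldsymbol\xi,\boldsymbol\xi')\mapsto\boldsymbol\xi_s$ has orthonormal rows and is 1-Lipschitz. Thus $\tau_{kl}$ is Lipschitz in $(\boldsymbol\xi,\boldsymbol\xi')$ with constant $L^2B(\omega_k+\omega_l)/\sqrt n$. By (ii), the matrix $\mathbf E=\mathbb E(\boldsymbol\tau-\mathbf V)(\boldsymbol\tau-\mathbf V)^\top$ satisfies

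$$\operatorname{Tr}\mathbf E\le\frac{L^4B^2}{n}\sum_{k,l}(\omega_k+\omega_l)^2\le\frac{4rB^4L^4}{n}. \tag{16}$$

Now let $\boldsymbol\Lambda=(\mathbf I+\mathbf V)^{-1}$ and

$$\boldsymbol\zeta=\boldsymbol\Lambda(\boldsymbol\kappa-\hat{\boldsymbol\kappa})+(\mathbf I-\boldsymbol\Lambda\boldsymbol\tau)\boldsymbol\eta.$$

Combining (eq. 15) with Gaussian integration by parts in $\boldsymbol\eta$ yields

$$\mathbb E[\boldsymbol\zeta\,\psi(\mathbf Y)\mid\boldsymbol\Pi\boldsymbol\xi]=\mathbb E[\nabla\psi(\mathbf Y)\mid\boldsymbol\Pi\boldsymbol\xi].$$

The conditional density $p$ of $\mathbf Y$ is a Gaussian convolution, so it is smooth and positive. The last identity says that $-\nabla\log p(\mathbf Y)=\mathbb E[\boldsymbol\zeta\mid\mathbf Y,\boldsymbol\Pi\boldsymbol\xi]$. The Fisher information matrix of $p$ is therefore at most $\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top\mid\boldsymbol\Pi\boldsymbol\xi]$. By (iii) and the concavity of $\log\det$,

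$$\mathcal I(\mathbf a)\ge-\tfrac12\log\det\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top].$$

Since $\boldsymbol\eta$ is independent of $(\boldsymbol\xi,\boldsymbol\xi')$ and $\mathbf I-\boldsymbol\Lambda\boldsymbol\tau=\boldsymbol\Lambda-\boldsymbol\Lambda(\boldsymbol\tau-\mathbf V)$,

$$\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top]=\boldsymbol\Lambda\mathbf V\boldsymbol\Lambda+\boldsymbol\Lambda^2+\boldsymbol\Lambda\mathbf E\boldsymbol\Lambda=\boldsymbol\Lambda+\boldsymbol\Lambda\mathbf E\boldsymbol\Lambda.$$

As $\boldsymbol\Lambda\preceq\mathbf I$, the log-determinant of this matrix is at most $\log\det\boldsymbol\Lambda+\operatorname{Tr}\mathbf E$. We conclude that

$$\mathcal I(\mathbf a)\ge\tfrac12\log\det(\mathbf I+\mathbf V)-\tfrac12\operatorname{Tr}\mathbf E, \tag{17}$$

and (eq. 16) finishes the proof. ∎

## Appendix C: Error of the mapping

**Derivation of (eq. 12).** The latent space contains $\operatorname{col}(\mathbf M)$. In the RNN, $\boldsymbol\Pi^\perp\mathbf y_t=\boldsymbol\Pi^\perp\boldsymbol\epsilon_{t-1}$ is therefore independent of $(\mathbf x_t,\mathbf y_{t-1})$, where $\mathbf x_t=\mathbf C^\top\mathbf y_t$. It follows that $\mathbf y_1$ has the same distribution in both models. It also follows that $\boldsymbol\mu(\mathbf x_t)$ and $\boldsymbol\Sigma(\mathbf x_t)$ are the mean and covariance of $\boldsymbol\kappa_t$ given $(\mathbf x_t,\mathbf y_{t-1})$.

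In the latent model we also have $\mathbf x_t=\mathbf C^\top\mathbf y_t$, so the observations are Markovian, with transition distribution $\mathcal N(\mathbf M\boldsymbol\mu,\mathbf I+\mathbf M\boldsymbol\Sigma\mathbf M^\top)$. The divergence of the RNN transition $\mathcal N(\mathbf M\boldsymbol\kappa_t,\mathbf I)$ from this one is

$$\tfrac12\Big[\log\det(\mathbf I+\boldsymbol\Sigma)+\operatorname{Tr}\Big((\mathbf I+\boldsymbol\Sigma)^{-1}\big(\mathbf I+(\boldsymbol\kappa_t-\boldsymbol\mu)(\boldsymbol\kappa_t-\boldsymbol\mu)^\top\big)\Big)-r\Big]. \tag{18}$$

The trace has expectation $r$ given $\mathbf x_t$. Since $\mathbb E[\boldsymbol\Sigma(\mathbf x_t)\mid\mathbf y_{t-1}]=\mathbf V(\mathbf a_t)$, the chain rule and Jensen's inequality give

$$\mathrm{KL}(P\|Q)=\tfrac12\sum_{t=1}^T\mathbb E\log\det(\mathbf I+\boldsymbol\Sigma(\mathbf x_t))\le\tfrac12\sum_{t=1}^T\mathbb E\log\det(\mathbf I+\mathbf V(\mathbf a_t)).$$

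For $i\in S$, the coordinate $\xi_i$ is a function of $\boldsymbol\Pi\boldsymbol\xi$. By (eq. 4), $\boldsymbol\kappa$ thus differs from a function of $\boldsymbol\Pi\boldsymbol\xi$ by

$$\tilde{\mathbf N}^\top\boldsymbol\Pi^\perp\boldsymbol\xi+\sum_{i\notin S}\mathbf N_i\,\rho(a_i,\xi_i).$$

The residuals are uncorrelated with each other and with every coordinate of $\boldsymbol\xi$. Conditional expectation minimizes the error covariance, so

$$\mathbf V(\mathbf a)\preceq\tilde{\mathbf N}^\top\boldsymbol\Pi^\perp\tilde{\mathbf N}+\sum_{i\notin S}\nu(a_i)\mathbf N_i\mathbf N_i^\top.$$

The first matrix adds at most its trace to the log-determinant, which proves (eq. 12).

**Approximating the gains.** The generating function of the Hermite polynomials gives

$$\chi(a)=\mathbb E\big[\phi'(\xi)e^{a\xi-a^2/2}\big]=\sum_{k\ge0}\mathbb E[\phi'(\xi)H_k(\xi)]\frac{a^k}{\sqrt{k!}},$$

where each expectation in the sum is at most $L$ in absolute value. Let $\chi_\ell$ be the truncation at degree $\ell=\lceil\log n\rceil$. For $|a|\le BL$,

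$$|\chi(a)-\chi_\ell(a)|\le Le^{-\ell}\sum_{k\ge0}\frac{(eBL)^k}{\sqrt{k!}}\le\frac{c_1}{n},$$

with $c_1$ depending only on $B$ and $L$. Because $a_{t,i}=\mathbf M_i^\top\boldsymbol\kappa_{t-1}$, the value $\chi_\ell(a_{t,i})$ is a polynomial of degree at most $\ell$ in $\mathbf M_i$. The columns of $\operatorname{diag}(\chi_\ell(a_{t,i}))\mathbf N$ therefore lie in $\mathcal W$, and $\|\boldsymbol\Pi^\perp\tilde{\mathbf N}(\mathbf a_t)\|_F\le c_1B/n$. This bounds the last term of (eq. 12) as claimed.

**The rank-one example.** Here $\mathbf M=\mathbf m/\sqrt n$, $\mathbf N=g\mathbf q/\sqrt n$ and $\mathbf a_t=\alpha_t\mathbf m$ for a scalar $\alpha_t$, with $\alpha_1=0$. The function $\bar\phi$ is odd, while $\chi$ and $\nu$ are even and have bounded second derivatives.

Given $\alpha_t$, the next value $\alpha_{t+1}=\frac gn\mathbf q^\top\phi(\mathbf y_t)$ has mean $\frac gn\bar\phi(\alpha_t)\mathbf q^\top\mathbf m=0$ and variance at most $g^2/n$. Thus $\mathbb E\alpha_t^2\le g^2/n$ for all $t$, and

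$$\Delta_d=\frac1{2T}\sum_t\mathbb E\log\Big(1+g^2\Big(1-\frac dn\Big)\nu(\alpha_t)\Big)=\frac12\log\Big(1+g^2\nu_0\Big(1-\frac dn\Big)\Big)+O(1/n).$$

Since $\tilde{\mathbf N}(\mathbf a_t)=\chi(\alpha_t)\mathbf N$, we may replace $\mathcal W$ by the span of $\mathbf q$, and (eq. 12) gives $D_{d+2}\le\Delta_d$. Together with (eq. 6) this proves (eq. 13).

For the two simple models of Section 4.2, let $\gamma\in\{\chi_0,0\}$ and $s_\gamma=g^2(\nu_0+(\chi_0-\gamma)^2)$. Consider the linear RNN with weights $\gamma\mathbf J$, noise covariance $\mathbf I+s_\gamma\mathbf M\mathbf M^\top$ and $\mathbf y_1\sim\mathcal N(\mathbf 0,\mathbf I)$. For $\gamma=\chi_0$ it is a two-dimensional LDS by the mapping of [1]. For $\gamma=0$ it is a one-dimensional latent model with independent time steps.

Under the true network and given $\alpha_t$, the prediction error $\kappa_t-\gamma\mathbf N^\top\mathbf y_t$ has mean zero and variance

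$$g^2\big(\nu(\alpha_t)+(\chi(\alpha_t)-\gamma)^2\big)=s_\gamma+O(\alpha_t^2).$$

By (eq. 18), the divergence per step is $\frac12\log(1+s_\gamma)+O(1/n)$.

## Appendix D: Addition of leak, inputs and rectified units

Consider the network

$$\mathbf y_{t+1}=\lambda\mathbf y_t+\mathbf J\phi(\mathbf y_t)+\mathbf f_t+\boldsymbol\epsilon_t,$$

with $0\le\lambda<1$, deterministic inputs $\mathbf f_t$, and $\mathbf y_0$ of finite variance. We give the latent model the same features. Its offset may depend on time, and its observation noise obeys $\mathbf v_{t+1}=\lambda\mathbf v_t+\mathbf w_t$ with independent $\mathbf w_t\sim\mathcal N(\mathbf 0,\mathbf R)$. The initial value $\mathbf v_1$ is an independent centered Gaussian with covariance proportional to $\mathbf R$. Define $D_d$ over this class, and define $\Delta_d$ by (eq. 5) with $\mathbf a_t=\mathbf y_t-\boldsymbol\epsilon_{t-1}$.

**Proposition.** *In this setting, (eq. 6) holds under (A1) and (A2). For $\phi(s)=\max(s,0)$ and under (A2), we have $D_d\ge\Delta_d-8r^2B^4n^{-1/3}$.*

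*Proof.* Every covariance of the noise process is a multiple of $\mathbf R$, so the processes $\mathbf U\mathbf v_t$ and $\mathbf Z\mathbf v_t$ are independent. Hence (eq. 9) holds with $\mathbf z_{t+1}$ replaced by $\mathbf z_{t+1}-\lambda\mathbf z_t$, a change of variables with unit Jacobian.

We repeat Appendix A in these variables. Since $\mathbf u_t$ is conditioned on, we may also subtract $\lambda\mathbf u_t$ from $\mathbf u_{t+1}$. This gives (eq. 14) with $\mathbf y_{t+1}$ replaced by $\mathbf y_{t+1}-\lambda\mathbf y_t-\mathbf f_t=\mathbf M\boldsymbol\kappa_t+\boldsymbol\epsilon_t$, and so Lemma 1 holds. Lemmas 2 and 3 are valid for every $\mathbf a$, and the first claim follows as in Section 3.3.

The proofs of Lemmas 1 and 2 and of (eq. 17) need only that $\phi$ is Lipschitz. For rectified units it thus remains to replace (eq. 16). Define $\mathbf X^\delta$ and $\boldsymbol\tau^\delta$ by substituting for the step function $\phi'$ a ramp that rises linearly from 0 to 1 on $[0,\delta]$.

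Each $a_i+\xi_i$ falls in this interval with probability at most $\delta$. Each column of $\mathbf X-\mathbf X^\delta$ therefore has mean squared norm at most $B^2\delta$, and $\tau_{kl}-\tau^\delta_{kl}$ has root mean square at most $2B^2\sqrt\delta$. By the Poincaré inequality, $\tau^\delta_{kl}$ has standard deviation at most $2B^2/(\delta\sqrt n)$. Taking $\delta=n^{-1/3}$ gives $\operatorname{Tr}\mathbf E\le16r^2B^4n^{-1/3}$, and (eq. 17) gives the second claim. ∎

These bounds again force a dimension proportional to $n$, provided $\|\mathbf J\|_F$ stays bounded away from zero and $\mathbb Ea_{t,i}^2$ is bounded uniformly in $t$, $i$ and $n$. Since $\nu$ is continuous and positive, Chebyshev's inequality then bounds $\mathbb E\nu(a_{t,i})$ away from zero. The matrix added to $\mathbf I$ in (eq. 5) has bounded trace, so $\Delta_d$ is at least a constant multiple of $W_d$.
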